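\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tT}{\widetilde{\Theta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\sign}{\operatorname{sign}}

\title{Two-Party Minimum Cost Flow When the Edge Sets Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
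Alice and Bob each know some edges on $n$ common vertices and want a
\textbf{maximum flow} in the union of their graphs. If their edge sets are disjoint and the
capacities are polynomially bounded integers, $\tO(n^{1.5})$ bits of communication
suffice~\cite{GJ25}. We ask what happens when the sets may \textbf{overlap}, so that an edge
known to both parties counts once.

For directed graphs without parallel edges, with polynomially bounded integer capacities and
flow value at most $F$, where $1\le F\le n^2$, the complexity is $\tT(n\sqrt F)$. The protocol is
deterministic. The lower bound holds for randomized protocols, even if at most one edge is
shared. In particular, unit capacities cost $\tT(n^{1.5})$ bits and polynomial capacities cost
$\tT(n^2)$ bits. We prove two further results, again for polynomially bounded integer data:
\begin{enumerate}
\item For \emph{every} fixed host network, \textbf{minimum cost flow} on the union of two
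subnetworks needs $\Omega(M)$ bits and can be solved with $\tO(n+M)$ bits. Here $M$ is the
largest size of a feasible edge set from which no edge can be removed without raising the
optimum. The upper bound comes from a protocol for \textbf{linear programs} with two-sided
constraints that have a sparse optimal solution.
\item For $0<\eps\le 1/200$, finding a $(1+\eps)$-\textbf{approximate minimum $s$-$t$ cut} in a
directed graph without parallel edges has randomized complexity
$\tT(\min\{n/\eps^2,n^2\})$.
\end{enumerate}
\end{abstract}

\tableofcontents

\section{Introduction}

An instance of the maximum flow problem consists of a directed graph on $n$ vertices, edge
capacities $u$, and terminals $s$ and $t$. The task is to send as much flow as possible from $s$
to $t$. In the minimum cost flow problem, edges also have costs $c$ and vertices have demands
$d$, and we look for the cheapest flow that meets the demands. Both are linear programs (LPs)
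with two-sided constraints,
\begin{equation}\label{eq:lp}
\opt=\min\{c^\top x:\ \mA^\top x=b,\ \ell\le x\le u\},
\end{equation}
where $\mA$ has $n$ columns and one row for each edge.

In the two-party communication model, each edge is known to Alice or to Bob, and we count the
bits they exchange. Gholizadeh and Jiang~\cite{GJ25} solved minimum cost flow with polynomially
bounded integer data in $\tO(n^{1.5})$ bits, using an interior-point method for~\eqref{eq:lp}
and tools from~\cite{GLP24}. Van den Brand, Song and Weng~\cite{BSW26} obtained the same
exponent independently.

The problem in~\cite{GJ25} is posed for the union of the two graphs, and the protocol assumes
that the parties hold distinct rows. This is what allows them to compute $\mA^\top x$ by adding
two partial sums. But two partial maps of one network will usually have edges in common, and
neither owner knows which ones. Finding the common edges is a set intersection problem on about
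$n^2$ elements, so it cannot serve as a cheap preprocessing step.

With one-sided constraints $x\ge0$ the issue does not arise, because a second copy of a row
leaves the optimum unchanged. With the two-sided constraints treated in~\cite{GJ25}, a second
copy doubles a capacity. This leads to our question.
\begin{quote}
\emph{How much communication do flow problems need when the edge sets of the parties may overlap?}
\end{quote}
We call this setting the \emph{overlap model}.

\subsection{Our Results}

Our exact protocols all derive from one result about linear programs. It says that the parties
need to announce few more rows than an optimal solution uses, although neither knows in advance
which rows those are.

\begin{restatable}[Linear Programming in the Overlap Model]{theorem}{thmLP}\label{thm:lp}
Suppose that \eqref{eq:lp} has at most $m$ rows, that all its data are at most $2^L$ in absolute
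value, where $L\ge1$, and that a row can be specified with $\lambda$ bits. Suppose the parties
know an integer $M$ such that some optimal solution has at most $M$ nonzero entries. For every
$\delta\in(0,1)$ there is a deterministic protocol after which both parties know a vector $x$ with
\[
\ell\le x\le u,\qquad \|\mA^\top x-b\|_1\le\delta,\qquad c^\top x\le \opt+\delta .
\]
It communicates $O\big((n+M)\,\lambda\,(L+\log(mn/\delta))\big)$ bits.
\end{restatable}

For integer rows with at most $k$ nonzero entries, $\lambda=O(k(L+\log n))$. No condition number
enters the bound.

For flows, the size of the support also gives a lower bound. Fix a \emph{host network} $\cN$,
that is, a directed multigraph with capacities, costs and demands, known to both parties. Each
party receives a subset of its edges. Write $\opt(S)$ for the minimum cost of a flow that uses
only edges of $S$, with $\opt(S)=\infty$ if there is none. Call $S$ \emph{irredundant} if
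$\opt(S)<\infty$ and $\opt(S\setminus\{e\})>\opt(S)$ for all $e\in S$. Let $M(\cN)$ be the
largest size of an irredundant set, or $0$ if there is none.

\begin{restatable}[Minimum Cost Flow in the Overlap Model]{theorem}{thmMCF}\label{thm:mcf}
Let all capacities, costs and demands be integers of absolute value at most $W\ge2$.
\begin{enumerate}[label=(\alph*)]
\item For every host network $\cN$ with $n$ vertices and $m\ge2$ edges, a deterministic protocol
finds a minimum cost flow in the union, or reports infeasibility, with
\[
O\big((n+M(\cN))\log m\,\log(nmW)\big)\text{ bits.}
\]
Every randomized protocol that computes the optimal cost needs $\Omega(M(\cN))$ bits.
\item Suppose instead that the capacity and cost of an edge are known only to its holders, and
that the union has no parallel edges and no cycle of negative cost. If the total demand is
$F=\frac12\|d\|_1\ge1$, the same task can be solved deterministically with
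$O(n\sqrt F\log^2(nW))$ bits.
\end{enumerate}
\end{restatable}

Thus, on polynomial-size hosts with polynomially bounded data and $M(\cN)=\Omega(n)$, the
deterministic and randomized complexities are both $\tT(M(\cN))$. The next theorem shows that
part~(b) is tight up to logarithmic factors for $F\le n^2$, already without costs.

\begin{restatable}[Maximum Flow in the Overlap Model]{theorem}{thmMF}\label{thm:mf}
Consider $n$-vertex directed graphs without parallel edges and with integer capacities at most $W$.
\begin{enumerate}[label=(\alph*)]
\item A deterministic protocol finds a maximum flow and a minimum $s$-$t$ cut with
$O(n\sqrt{\nu+1}\,\log^2(nW))$ bits, where $\nu$ is the value of the maximum flow. The parties
need not know $\nu$ in advance.
\item Let $1\le F\le n^2$. Every randomized protocol that computes $\nu$ needs
$\Omega(n\sqrt F)$ bits, even if $\nu\le F$, $W\le n$, and the parties share at most one edge.
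For $F\le n$ this holds with unit capacities. It also holds for undirected graphs.
\end{enumerate}
\end{restatable}

With unit capacities we have $\nu<n$, so the complexity is $\tT(n^{1.5})$. With capacities up to
$n$, the possibility of a single shared edge raises the complexity from the $\tO(n^{1.5})$
of~\cite{GJ25} to $\Omega(n^2)$.

Finally, we ask whether approximation avoids this cost. It does if the parties may use randomness.

\begin{restatable}[Approximation in the Overlap Model]{theorem}{thmApx}\label{thm:apx}
Consider $n$-vertex directed graphs without parallel edges and with integer capacities at most $W$.
\begin{enumerate}[label=(\alph*)]
\item For $0<\eps\le1$, a randomized protocol finds an $s$-$t$ cut of capacity at most
$(1+\eps)\nu$, and a $(1\pm\eps)$-estimate of that capacity, with
$O(n\eps^{-2}\log^2(nW/\eps))$ bits.
\item For $0<\eps\le1/200$, every randomized protocol that finds such a cut needs
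$\Omega(\min\{n/\eps^2,n^2\})$ bits, even if $W\le n$.
\item For every $\gamma\in(0,1)$ there is a constant $F_\gamma$ such that the following holds for
$F_\gamma\le F\le n^2$. Every deterministic protocol that outputs a number in
$[\nu,(2-\gamma)\nu]$ needs $\Omega_\gamma(n\sqrt F)$ bits, even if $\nu\le F$ and $W\le n$.
\end{enumerate}
\end{restatable}

Part~(b) concerns finding the cut. We do not determine the best dependence on $\eps$ for
randomized protocols that only estimate $\nu$.

\paragraph{Closest earlier work.}
Woodruff and Zhang~\cite{WZ17} compared inputs with and without duplicated edges for problems
such as connectivity and bipartiteness. We know of no earlier study of this distinction for flows.

Blikstad, van den Brand, Efron, Mukhopadhyay and Nanongkai~\cite{BBE22} solve bipartite matching
and transshipment with $\tO(n)$ bits by repeatedly announcing an edge that is violated at a center
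of gravity. Their method is unaffected by duplicates, but it does not handle edge capacities. Our
protocol for Theorem~\ref{thm:lp} can be seen as an extension of it.

For undirected unweighted graphs, Jiang, Nanongkai and Sawettamalya~\cite{JNS25} reveal edges
greedily so as to reduce a count of small cuts, and obtain a deterministic $\tO(n^{11/7})$-bit
protocol for minimum $s$-$t$ cut. The preprint~\cite{Det26} finds a maximum flow in such graphs
deterministically with $O(n^{1.5}\log n)$ bits. On that class, its bound is one logarithm smaller
than ours. Our protocols allow directions, capacities, costs and overlap, and
Theorem~\ref{thm:mf}(b) shows that with overlap the exponent $1.5$ cannot be improved even on
undirected unweighted graphs.

\subsection{Organization}

Section~\ref{sec:prelim} defines the model and lists the results we cite.
Section~\ref{sec:overview} explains the approach. Section~\ref{sec:lp} proves
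Theorem~\ref{thm:lp}, Section~\ref{sec:mcf} proves Theorems~\ref{thm:mcf} and~\ref{thm:mf}, and
Section~\ref{sec:apx} proves Theorem~\ref{thm:apx}.

\section{Preliminaries}\label{sec:prelim}

We write $z_+=\max\{z,0\}$. The notations $\tO$ and $\tT$ hide factors polylogarithmic in $n$.
Lower bounds are stated for sufficiently large $n$.

\paragraph{The Overlap Model.}
A \emph{row} $e$ carries data $(a_e,c_e,\ell_e,u_e)$, where $a_e\in\R^n$. Rows come from a finite
universe known to both parties. Alice holds a set $G_A$ of rows, Bob holds a set $G_B$, and both
know $b$ and the size parameters. The program~\eqref{eq:lp} has one variable $x_e$ for each
$e\in G=G_A\cup G_B$. To know a solution means to know its nonzero entries and their rows.

For flows, the row of an edge $(v,v')$ has $-1$ at $v$ and $+1$ at $v'$, with $\ell_e=0$ and
$b=d$. Parties who hold the same edge agree on its capacity and cost.

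Local computation is free. Randomized protocols have shared randomness and must succeed with
probability at least $2/3$ on every input. Our protocols transmit only rows and control bits.
Real numbers are computed locally, so they never need to be rounded.

\paragraph{Log-Concave Distributions.}
A convex body $Y$ is a compact convex set with nonempty interior, and $\E_{y\sim Y}$ denotes the
uniform average over $Y$. Every convex function we use is finite on the whole space. If $D$ is
convex, the density on $Y$ proportional to $\exp(-D)$ is log-concave.

\begin{fact}[{\cite[Section 5]{LV07}}]\label{fact:lc}
Let $\mu$ be a log-concave probability density with mean $\bar y$.
\begin{enumerate}[label=(\roman*)]
\item (Gr\"unbaum's inequality.) Every closed halfspace that contains $\bar y$ has probability at
least $1/\mathrm e$.
\item A nonconstant affine function of $y\sim\mu$ has a log-concave density. This density is at
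most $1/\sigma$, where $\sigma$ is the standard deviation of the function.
\end{enumerate}
\end{fact}

\paragraph{Communication Lower Bounds.}
We use the following two results. We also use the standard fact that the deterministic complexity
of a Boolean function is at least the logarithm of the rank of its matrix~\cite{KN97}.

\begin{fact}[\cite{KS92,Raz92}]\label{fact:disj}
Deciding whether two sets $X_A,X_B\subseteq[N]$ are disjoint needs $\Omega(N)$ bits of randomized
communication, even if $|X_A\cap X_B|\le1$ is promised.
\end{fact}

\begin{fact}[{\cite[Theorem 1.2]{GSTW23}}]\label{fact:fourier}
Let $C(x,y)\in\{\pm1\}$ be the output of a deterministic or randomized protocol that communicates
at most $\Lambda$ bits. If $x$ and $y$ are independent uniform sign vectors, then
$\sum_i|\E[C(x,y)\,x_iy_i]|=O(\sqrt\Lambda)$.
\end{fact}

\section{Technical Overview}\label{sec:overview}

\subsection{Announcing Rows}

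If a flow needs all of its $M$ edges, then checking that each is held by someone is an instance of
set disjointness of size $M$. So in the worst case the parties must spend about as many bits as it
takes to write the flow down. We therefore aim for a protocol that does nothing but announce rows.
Such a protocol is unaffected by duplicates.

Let $H$ be the set of rows announced so far. Up to sign, the dual objective of the LP restricted
to $H$ is
\begin{equation}\label{eq:dual}
D_H(y)=-b^\top y+\sum_{e\in H}h_e(y),\qquad
h_e(y)=\max_{\ell_e\le z\le u_e}z\,(a_e^\top y-c_e).
\end{equation}
Each $h_e$ is convex, and it is nonnegative if $\ell_e\le0\le u_e$. The parties want to raise
$\min D_H$ to $-\opt$ with few announcements.

\subsection{The Main Bottleneck and How We Handle It}

With one-sided constraints, $h_e$ takes only the values $0$ and $\infty$. One row can then remove
a constant fraction of the candidate dual solutions, as in~\cite{BBE22}. With capacities, a row
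only adds a penalty. If the remaining gap is $\Delta$, the penalty we can count on is of order
$\Delta/M$. A dual solution takes $\tO(n)$ bits to locate, so progress of $1/M$ per row would
lead to $\tO(nM)$ rows.

To save the factor $n$, we give each $y$ the weight $\exp(-\beta D_H(y))$, with $\beta$ of order
$n/\Delta$. The mean $\bar y$ of this distribution is within $\Delta/2$ of minimizing $D_H$.
Hence one of the $M$ rows of an optimal solution is unannounced and has
$\beta h_e(\bar y)=\Omega(n/M)$. By convexity the penalty is at least this large on a halfspace
through $\bar y$, and that halfspace has constant probability. Announcing the row therefore lowers
the logarithm of the total weight by $\Omega(\min\{1,n/M\})$. Suitably normalized, this logarithm
can fall by only $\tO(n)$ in total, so $\tO(n+M)$ rows suffice.

\subsection{Approximation}

For approximate cuts, the parties sample an edge with probability proportional to $h_e(\bar y)$
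and rescale its penalty to equal $1$ at $\bar y$. One sampled edge then stands for many edges of
the graph. Shared randomness lets them sample from the union without finding the duplicates.
Losing a constant factor in the progress of a step is no longer acceptable, so we prove a version
of the halfspace estimate whose first-order term is exact.

\section{Communication Complexity of Linear Programming}\label{sec:lp}

This section proves the following theorem.

\thmLP*

We first establish two estimates for log-concave distributions. We then give a selection protocol
for sums of convex functions and apply it to~\eqref{eq:dual}.

\subsection{Two Estimates at the Mean}

Let $Y$ be a convex body of dimension at most $n$. The first estimate is well known from simulated
annealing (see~\cite{KV06} for linear $D$). We include a proof.

\begin{lemma}\label{lem:temp}
Let $D$ be convex, let $\beta>0$, and let $\bar y$ be the mean of the density
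$\mu\propto\exp(-\beta D)$ on $Y$. Then $D(\bar y)\le\min_YD+n/\beta$.
\end{lemma}

\begin{proof}
Translate so that $D$ attains its minimum over $Y$ at $0$ and $D(0)=0$. For $0<\rho<1$ and
$y\in Y$ we have $\rho y\in Y$ and $D(\rho y)\le\rho D(y)$. Therefore
\[
\int_Y\exp(-\beta D)\ \ge\ \int_{\rho Y}\exp(-\beta D)\ \ge\ \rho^n\int_Y\exp(-\rho\beta D).
\]
Equivalently, $\E_\mu\exp((1-\rho)\beta D)\le\rho^{-n}$. Jensen's inequality gives
$(1-\rho)\beta D(\bar y)\le n\ln(1/\rho)$. Divide by $1-\rho$ and let $\rho\to1$.
\end{proof}

\begin{lemma}\label{lem:soft}
Let $\mu$ be a log-concave density with mean $\bar y$, and let $0<\theta\le1$. If $g\ge0$ is
convex and $g(\bar y)\ge\theta$, then $\ln\E_\mu\exp(-g)\le-\theta/5$.
\end{lemma}

\begin{proof}
Let $p$ be a subgradient of $g$ at $\bar y$. Then $g(y)\ge\theta$ whenever
$p^\top(y-\bar y)\ge0$. By Fact~\ref{fact:lc}(i), this event has probability at least
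$1/\mathrm e$. Hence
\[
\E_\mu\exp(-g)\le1-\frac{1-\exp(-\theta)}{\mathrm e}
\le1-\frac{1-1/\mathrm e}{\mathrm e}\,\theta\le1-\frac\theta5.\qedhere
\]
\end{proof}

\subsection{Row Selection Algorithm}

Suppose that both parties know $Y$ and a convex function $D_\emptyset$, and that each row $e$
determines a convex function $h_e\ge0$. For $H\subseteq G$, put
$D_H=D_\emptyset+\sum_{e\in H}h_e$. Suppose also that both parties know a positive number
\[
B\ \ge\ \max_YD_G-\min_YD_\emptyset .
\]
Let $\bar y(H,\beta)$ be the mean of the density proportional to $\exp(-\beta D_H)$ on $Y$. Both
parties can compute it once the rows of $H$ have been announced.

\begin{algorithm}[ht]
\caption{\textsc{Select}$(M,J)$}\label{alg:select}
$H\gets\emptyset$,\quad $\theta\gets n/(n+M)$,\quad $T\gets15(n+M)(J+1)$\;
\For{$j=0,1,\dots,J$}{
  $\beta\gets2^j/B$\;
  \While{some party holds a row $e\notin H$ with $\beta\,h_e(\bar y(H,\beta))\ge\theta$}{
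    the first such party announces its first such row $e$, and $H\gets H\cup\{e\}$\;
    \lIf{$|H|=T$}{\Return $H$}
  }
}
\Return $H$\;
\end{algorithm}

Each test of the loop condition costs one bit per party. The algorithm therefore communicates
$O((n+M)(J+1)\lambda)$ bits on every input.

\begin{lemma}[Row Selection]\label{lem:select}
For every $S\subseteq G$ with $|S|\le M$, the set $H$ returned by Algorithm~\ref{alg:select}
satisfies
\[
\min_YD_H\ \ge\ \min_YD_S-\frac{2nB}{2^J}.
\]
\end{lemma}

\begin{proof}
Let $\tau=\min_YD_S$. Suppose the while loop ends because its condition fails, and let
$\bar y=\bar y(H,\beta)$. Every $e\in S\setminus H$ then has $h_e(\bar y)<\theta/\beta$. Since all
$h_e$ are nonnegative, Lemma~\ref{lem:temp} gives
\begin{equation}\label{eq:phase}
\tau\ \le\ D_{H\cup S}(\bar y)\ \le\ D_H(\bar y)+\frac{M\theta}{\beta}
\ \le\ \min_YD_H+\frac{2n}{\beta}.
\end{equation}
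If this happens for $j=J$, the lemma follows.

Otherwise the algorithm returns with $|H|=T$ during some iteration $j\le J$. We show that
$\min_YD_H>\tau$ in this case. Consider the potential
\[
\Phi(H,\beta)=\ln\E_{y\sim Y}\exp\big(\beta(\tau-D_H(y))\big).
\]
It behaves as follows.
\begin{enumerate}
\item Initially $\Phi\le1$, because $\beta=1/B$ and $\tau-D_\emptyset\le B$ on $Y$.
\item Announcing $e$ changes $\Phi$ by $\ln\E_\mu\exp(-\beta h_e)$, where
$\mu\propto\exp(-\beta D_H)$. By Lemma~\ref{lem:soft}, the change is at most $-\theta/5$.
\item Doubling $\beta$ multiplies the integrand by $\exp(\beta(\tau-D_H(y)))$. This happens only
when \eqref{eq:phase} holds, so $\Phi$ rises by at most $2n$.
\end{enumerate}
When the algorithm returns, we therefore have
\begin{equation}\label{eq:upper}
\Phi\ \le\ 1+2nJ-T\theta/5\ =\ 1-3n-nJ\ <\ -1-nJ .
\end{equation}

Suppose that $D_H(y_0)\le\tau$ for some $y_0\in Y$. The values of $D_H$ on $Y$ lie in an interval
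of length $B$. By convexity, $D_H\le\tau+2^{-j}B=\tau+1/\beta$ on the set
$(1-2^{-j})y_0+2^{-j}Y$. This set lies in $Y$ and has at least a $2^{-jn}$ fraction of its volume.
Hence $\Phi\ge-1-nj\ln2$, which contradicts~\eqref{eq:upper}.
\end{proof}

\subsection{Proof of Correctness and Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Let $x^*$ be an optimal solution with at most $M$ nonzero entries. The parties first announce the
set $G_0$ of rows with $0\notin[\ell_e,u_e]$. These rows belong to the support of $x^*$, so there
are at most $M$ of them. For every other row, the function $h_e$ in~\eqref{eq:dual} is nonnegative.

Let $C=m4^L$, so that $|c^\top x|\le C$ whenever $\ell\le x\le u$. Set
\[
R=\frac{2C+1}{\delta},\qquad Y=[-R,R]^n,\qquad
D_\emptyset(y)=-b^\top y+\sum_{e\in G_0}h_e(y).
\]
For $H\subseteq G\setminus G_0$, let $X_H$ be the set of vectors with $\ell\le x\le u$ that vanish
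outside $G_0\cup H$. The minimax theorem for bilinear functions gives
\begin{equation}\label{eq:penalty}
-\min_YD_H=\max_{y\in Y}\min_{x\in X_H}\big(c^\top x+y^\top(b-\mA^\top x)\big)
=\min_{x\in X_H}\big(c^\top x+R\|\mA^\top x-b\|_1\big).
\end{equation}

On $Y$ we have $|D_H|\le nR2^L+m2^L(nR2^L+2^L)\le3mnR4^L$, so we may take $B=6mnR4^L$. The
parties run \textsc{Select}$(M,J)$ on $G\setminus G_0$ with
\[
J=\lceil\log_2(2nB/\delta)\rceil=O(L+\log(mn/\delta)).
\]
They output a minimizer $x$ of the right-hand side of~\eqref{eq:penalty}, chosen by a fixed rule.
This involves only announced rows, so the communication is as claimed.

Let $S$ be the support of $x^*$ outside $G_0$. Since $x^*\in X_S$, equation~\eqref{eq:penalty}
gives $-\min_YD_S\le\opt$. Lemma~\ref{lem:select} now yields
\[
c^\top x+R\|\mA^\top x-b\|_1\ \le\ \opt+\delta .
\]
It follows that $c^\top x\le\opt+\delta$ and $\|\mA^\top x-b\|_1\le(2C+1)/R=\delta$.
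\end{proof}

\section{Communication Complexity of Minimum Cost Flow}\label{sec:mcf}

We now specialize to incidence matrices and prove the following theorem.

\thmMCF*

\subsection{Analysis Tools}

We need to make the solution exact and to bound the support of an optimal flow.

\begin{lemma}\label{lem:exact}
Consider a minimum cost flow instance with at most $m$ edges and integer data bounded by $W\ge2$.
Suppose the parties know $M$ such that, if the instance is feasible, some optimal flow uses at
most $M$ edges. Then they can deterministically find an integral optimal flow, or report
infeasibility, with $O((n+M)\lambda\log(nmW))$ bits.
\end{lemma}

\begin{proof}
Run the protocol of Theorem~\ref{thm:lp} with $\delta=1/2$. Here $G_0=\emptyset$, so the
communication bound holds on infeasible instances too. The last minimization
in~\eqref{eq:penalty} is a linear program with constraints $\mA^\top x+z-z'=d$, $x\in X_H$ and
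$z,z'\ge0$. Its matrix is totally unimodular, so the parties can choose an integral minimizer $x$.

If the instance is feasible, then $\|\mA^\top x-d\|_1\le1/2$ and $c^\top x\le\opt+1/2$. Since $x$
and $\opt$ are integral, $x$ is feasible and optimal. If the instance is infeasible, then
$\mA^\top x\ne d$, and both parties can see this.
\end{proof}

The second tool is a known bound on acyclic flows; see~\cite{KL98} and
\cite[Lemma 5.4]{RSW18}. We repeat the argument for general demands.

\begin{lemma}\label{lem:support}
In a graph without parallel edges, an integral flow with acyclic support and total demand $F\ge1$
uses at most $2n\sqrt F$ edges.
\end{lemma}

\begin{proof}
Number the vertices in a topological order of the support. The \emph{span} of an edge is the
difference between the numbers of its endpoints. No flow enters a prefix of the order, so at most
$F$ units, and hence at most $F$ used edges, leave it. Summing over the prefixes shows that the
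spans of the used edges add up to at most $nF$. Thus at most $n\sqrt F$ of them have span above
$\sqrt F$. There are at most $n\sqrt F$ pairs of vertices with span at most $\sqrt F$.
\end{proof}

\subsection{Proof of Correctness and Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:mcf}]
(a) If $G$ is feasible, an inclusion-minimal set $S\subseteq G$ with $\opt(S)=\opt(G)$ is
irredundant. Hence some optimal flow uses at most $M(\cN)$ edges. Both parties can compute
$M(\cN)$, so Lemma~\ref{lem:exact} applies with $\lambda=\lceil\log_2m\rceil$.

For the lower bound, fix an irredundant set $S$ of size $M(\cN)$. Given $X_A,X_B\subseteq S$, let
$G_A=S\setminus X_A$ and $G_B=S\setminus X_B$. The union is $S\setminus(X_A\cap X_B)$. Removing
edges never lowers the optimum, so the union has optimum $\opt(S)$ if and only if $X_A$ and $X_B$
are disjoint. Fact~\ref{fact:disj} gives the bound.

(b) If the instance is feasible, choose an integral optimal flow with the smallest sum of entries.
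Its support is acyclic: removing one unit from a directed cycle would preserve feasibility and
would not raise the cost. By Lemma~\ref{lem:support}, we may apply Lemma~\ref{lem:exact} with
$M=\lceil2n\sqrt F\rceil$, $m=n^2$ and $\lambda=O(\log(nW))$.
\end{proof}

\paragraph{The assumptions are needed.}
Take a balanced complete bipartite graph with both orientations of every edge, unit capacities and
all costs $-1$. With zero demands its whole edge set is irredundant, so part~(a) gives a lower
bound of $\Omega(n^2)$. Adding a separate edge that must carry one unit makes $F=1$. Thus negative
cycles cannot be allowed in part~(b). Parallel edges cannot be allowed either: routing $F$ units
along a path with $F$ parallel unit edges at each step gives $M(\cN)=(n-1)F$.

The additive $n$ in part~(a) is also needed for some hosts. Suppose $\cN$ consists of the $n-2$
paths $s\to v\to t$, and one unit must be routed from $s$ to $t$. Then $M(\cN)=2$. If Alice holds
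first edges and Bob holds second edges, deciding feasibility is set disjointness on $n-2$ elements.

\subsection{Communication Complexity of Maximum Flow}

\thmMF*

\begin{proof}[Proof of part (a)]
For $F=1,4,16,\dots$, the parties do the following. They give all edges cost $0$, add a new vertex
$z$, and add edges $(s,z)$ and $(z,t)$ of capacity $F$ and cost $1$. They then route $F$ units from
$s$ to $t$ using Theorem~\ref{thm:mcf}(b). An optimal solution sends $\min\{F,\nu\}$ units through
the original graph. The first time that $z$ carries flow, both parties therefore know a maximum
flow. This happens for some $F\le4\nu+1$, and $\nu\le nW$. Summing the geometric series gives the
stated bound.

To find a minimum cut, they grow the set of vertices reachable from $s$ in the residual graph. The
flow is known to both, so every residual edge is known to at least one party. In each step, a
party names a residual edge that leaves the current set. This costs $O(n\log n)$ bits in total.
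\end{proof}

In the reduction for Theorem~\ref{thm:mcf}(a), the parties may share many edges. To reduce the
overlap to one edge, we encode each input bit by a choice between two perfect matchings.

\begin{proof}[Proof of part (b)]
For $F<8$, use the paths $s\to v\to t$ described above, with the promise of
Fact~\ref{fact:disj}. Now assume $F\ge8$, and set
\[
w=\max\{1,\lfloor\sqrt F/16\rfloor\},\qquad r=\lfloor n/(8w)\rfloor\ge2 .
\]
Then $8w^2\le F$. Create layers $V_1,\dots,V_r$, each made of $w$ groups of four vertices. They
contain at most $n/2$ vertices in total. Alice holds edges of capacity $2w$ from $s$ to every
vertex of $V_1$ and from every vertex of $V_r$ to $t$. Unused vertices stay isolated.

A \emph{slot} is a pair consisting of a group in one layer and a group in the next layer. There
are $N=(r-1)w^2=\Omega(n\sqrt F)$ slots. Consider the following permutations of $\{1,2,3,4\}$,
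each written as its list of values:
\[
\pi_0=2134,\qquad\pi_1=1234,\qquad\pi'_0=3412,\qquad\pi'_1=1342 .
\]
The lists $\pi_1$ and $\pi'_1$ agree in exactly one position. For each of the other three pairs
$(\pi_i,\pi'_j)$, the lists agree nowhere.

Let $X_A$ and $X_B$ be sets of slots with $|X_A\cap X_B|\le1$. In each slot, Alice joins the first
group to the second by the perfect matching $\pi_1$ if the slot is in $X_A$, and by $\pi_0$
otherwise. Bob does the same with $X_B$, $\pi'_1$ and $\pi'_0$. All these edges have capacity $1$.
The parties share exactly $|X_A\cap X_B|$ edges.

If $X_A$ and $X_B$ are disjoint, any two consecutive layers form a $2w$-regular bipartite graph.
Saturating every edge gives a flow, and $\nu=8w^2$. If they intersect, some two consecutive layers
are joined by only $8w^2-1$ edges. These edges form an $s$-$t$ cut, so $\nu<8w^2$. Both
conclusions remain true if we ignore directions. Fact~\ref{fact:disj} gives the bound $\Omega(N)$.

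If $F\le n$, replace each edge of capacity $2w$ by $2w$ paths of two unit edges. This adds
$16w^2\le\max\{16,n/16\}$ vertices and does not change $\nu$.
\end{proof}

\section{Communication Complexity of Approximate Minimum Cut}\label{sec:apx}

It remains to prove our result on approximation.

\thmApx*

\subsection{Analysis Tools}

Fix $y_s=0$ and $y_t=1$, and let the other coordinates range over $Y=[0,1]^{n-2}$. For an edge
$e=(v,v')$, put $h_e(y)=u_e(y_{v'}-y_v)_+$, and let $D=\sum_{e\in G}h_e$. For a vertex set $U$,
let $\capa(U)$ be the total capacity of the edges that leave $U$. If $\vartheta$ is uniform in
$[0,1)$, then $U=\{v:y_v\le\vartheta\}$ is an $s$-$t$ cut, and
\begin{equation}\label{eq:round}
\E_\vartheta\,\capa(U)=D(y).
\end{equation}
Points of $\{0,1\}^{n-2}$ correspond to cuts, so $\min_YD=\nu$. Moreover, $D\le B:=n^2W$ on $Y$.

The first tool is the standard method of shared exponential variables~\cite{Coh97}.

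\begin{lemma}\label{lem:sample}
Suppose both parties know a point $y\in Y$ with $D(y)>0$. With $O(\log(nW))$ bits they can draw an
edge $e\in G$ with probability $h_e(y)/D(y)$. They also obtain an exponential random variable of
rate $D(y)$.
\end{lemma}

\begin{proof}
Using shared randomness, give each ordered pair $e$ of vertices an independent exponential
variable $\xi_e$ of rate $1$. Among its edges with $h_e(y)>0$, each party announces the one that
minimizes $\xi_e/h_e(y)$, if it has any. A shared edge has the same ratio for both parties, so the
better announced edge minimizes the ratio over the union. The ratios of the edges in the union are
independent exponential variables of rates $h_e(y)$. Their minimum has rate $D(y)$ and is attained
at $e$ with probability $h_e(y)/D(y)$.
\end{proof}

The second tool removes the constant-factor loss in Lemma~\ref{lem:soft}.

\begin{lemma}\label{lem:sharp}
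Let $\mu$ be a log-concave density with mean $\bar y$, and let $g\ge0$ be convex with
$g(\bar y)=1$. Then $\ln\E_\mu\exp(-\eta g)\le-\eta+451\eta^2$ for all $\eta>0$.
\end{lemma}

\begin{proof}
Let $p$ be a subgradient of $g$ at $\bar y$, and let $Z=p^\top(y-\bar y)$. Then $\E Z=0$ and
$g\ge X:=(1+Z)_+$. Let $\sigma$ be the standard deviation of $Z$. We use the inequality
$\exp(-z)\le1-z+z^2/2$ for $z\ge0$.

If $\sigma\le30$, then $\E X\ge1$ and $\E X^2\le1+\sigma^2\le901$. Hence
$\E\exp(-\eta g)\le1-\eta+451\eta^2$.

If $\sigma>30$, then Fact~\ref{fact:lc} gives $\Pr[Z\ge3]\ge1/\mathrm e-3/\sigma>1/4$. On this
event $g\ge4$, so
\[
\E\exp(-\eta g)\le1-\tfrac14\big(1-\exp(-4\eta)\big)\le1-\eta+2\eta^2 .
\]
In both cases the claim follows from $\ln z\le z-1$.
\end{proof}

\subsection{Proof of Correctness and Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:apx}(a)]
A graph search with $O(n\log n)$ bits either finds a cut of capacity $0$ or shows that $\nu\ge1$.
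Assume the latter. Set
\[
\eta=\eps/10^4,\qquad T=\lceil n\eta^{-2}\ln(B/\eta)\rceil .
\]
The parties run exponential weights over $Y$, in the style of~\cite{HAK07}, on sampled losses. In
step $i=1,\dots,T$, they compute the mean $y^{(i)}$ of the density proportional to
$\exp(-\eta\sum_{j<i}g_j)$ on $Y$. They draw an edge $e_i$ by applying Lemma~\ref{lem:sample} at
$y^{(i)}$ with fresh randomness, and define
\[
g_i=h_{e_i}/h_{e_i}(y^{(i)}).
\]
At the end they pick $I\in[T]$ uniformly and output the random cut $U$ that~\eqref{eq:round}
associates with $y^{(I)}$. This takes $O(T\log(nW))$ bits.

Let $\Phi=\ln\E_{y\sim Y}\exp(-\eta\sum_{i\le T}g_i(y))$. Applying Lemma~\ref{lem:sharp} once for
each step gives, for every outcome of the sampling,
\begin{equation}\label{eq:apxup}
\Phi\le-T\eta(1-451\eta).
\end{equation}
Let $y^*$ minimize $D$ over $Y$, and let $Y'=(1-\eta/B)y^*+(\eta/B)Y$. On $Y'$ we have
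$D\le\nu+\eta\le(1+\eta)\nu$. Restricting the average to $Y'$ and applying Jensen's inequality
gives
\begin{equation}\label{eq:apxlow}
\Phi\ge-n\ln(B/\eta)-\eta\sum_{i=1}^T\E_{y\sim Y'}\,g_i(y).
\end{equation}
For fixed $y\in Y'$, the expectation of $g_i(y)$ given the earlier steps is
\[
\sum_{e:\,h_e(y^{(i)})>0}\frac{h_e(y^{(i)})}{D(y^{(i)})}\cdot\frac{h_e(y)}{h_e(y^{(i)})}
\ \le\ \frac{D(y)}{D(y^{(i)})}\ \le\ \frac{(1+\eta)\nu}{D(y^{(i)})}.
\]
Combine \eqref{eq:apxup} and \eqref{eq:apxlow}, take expectations, and divide by $T\eta$. By the
choice of $T$,
\[
(1+\eta)\,\E\big[\nu/D(y^{(I)})\big]\ \ge\ 1-452\eta .
\]
Since $\nu/D\le1$, it follows that $\E[\nu/D(y^{(I)})]\ge1-453\eta$.

By~\eqref{eq:round} and the convexity of $z\mapsto1/z$, we also have
$\E[\nu/\capa(U)]\ge1-453\eta$. The variable $1-\nu/\capa(U)$ is nonnegative, and it exceeds
$\eps/2$ whenever $\capa(U)>(1+\eps)\nu$. By Markov's inequality, this happens with probability at
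most $906\eta/\eps<1/10$.

To estimate the capacity, apply Lemma~\ref{lem:sample} to the indicator vector of the complement
of $U$, independently $\lceil160/\eps^2\rceil$ times. By Chebyshev's inequality, the average of the
resulting exponential variables is within a factor $1\pm\eps/4$ of $1/\capa(U)$ with probability
at least $9/10$. Its reciprocal is the required estimate.
\end{proof}

\subsection{Lower Bounds}

An approximate minimum cut can be made to answer many instances of the Gap-Hamming problem at
once. We combine these answers into one bit and apply Fact~\ref{fact:fourier}.

\begin{proof}[Proof of Theorem~\ref{thm:apx}(b)]
Let $r$ be the largest odd integer at most $n/2-2$. Let $N\ge2$ be the largest even integer at
most $\min\{n/4,(72\eps)^{-2}\}$. The graph has vertices $s$, $t$, $v_1,\dots,v_r$, and $z_{j,+1}$
and $z_{j,-1}$ for $j\in[N]$. Alice holds an edge of capacity $3N/2$ from $s$ to each $v_i$, and an
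edge of capacity $r$ from each $z_{j,\pm1}$ to $t$.

Given $x,y\in\{\pm1\}^{r\times N}$, Alice also holds the unit edges $(v_i,z_{j,x_{ij}})$, and Bob
holds the unit edges $(v_i,z_{j,y_{ij}})$. Put $Z_i=\sum_jx_{ij}y_{ij}$. In the union, $v_i$ has
out-degree $3N/2-Z_i/2$.

For a cut, let $\sigma_i=1$ if $v_i$ is on the side of $s$, and $\sigma_i=-1$ otherwise. Each
$z_{j,\pm1}$ has in-degree at most $r$, so moving all these vertices to the side of $t$ does not
increase the capacity. After this move, the capacity is
\[
\frac{3rN}2-\frac14\sum_i(1+\sigma_i)Z_i .
\]
This is minimized when $\sigma_iZ_i=|Z_i|$ for all $i$, and $\nu\le3rN/2$. A
$(1+\eps)$-approximate cut therefore satisfies
$\sum_i\sigma_iZ_i\ge\sum_i|Z_i|-6\eps rN$. Any output satisfies
$\sum_i\sigma_iZ_i\ge-\sum_i|Z_i|$.

Consider a protocol that finds such a cut with $\Lambda$ bits, and let $x$ and $y$ be independent
and uniform. By Khintchine's inequality, a sum of $k$ independent uniform signs has expected
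absolute value at least $\sqrt k/2$. The protocol succeeds with probability at least $2/3$ on each
input, so
\begin{equation}\label{eq:corr}
\E\sum_i\sigma_iZ_i\ \ge\ \frac13\,\E\sum_i|Z_i|-6\eps rN
\ \ge\ \frac{r\sqrt N}6-6\eps rN\ \ge\ \frac{r\sqrt N}{12}.
\end{equation}

Now define a protocol with a one-bit output. The parties draw shared uniform signs
$\rho_1,\dots,\rho_r$, and Alice forms $\tilde x_{ij}=\rho_ix_{ij}$. They run the cut protocol on
$(\tilde x,y)$, obtain signs $\tilde\sigma_i$, and output $C=\sign(\sum_i\rho_i\tilde\sigma_i)$.
Let $\tilde Z_i=\sum_j\tilde x_{ij}y_{ij}$, so that $Z_i=\rho_i\tilde Z_i$.

The pair $(\tilde x,y)$ is uniform and independent of $\rho$. Hence $(\tilde\sigma,\tilde Z)$ is
independent of $\rho$ and satisfies~\eqref{eq:corr}. For fixed $\tilde\sigma$, symmetry gives
\[
\E_\rho[C\rho_i]=\kappa\,\tilde\sigma_i,\qquad\text{where}\quad
\kappa=\frac1r\,\E\Big|\sum_{l=1}^r\rho_l\Big|\ge\frac1{2\sqrt r}.
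\]
It follows that
\[
\sum_{i,j}\E[C\,x_{ij}y_{ij}]=\sum_i\E[C\rho_i\tilde Z_i]
=\kappa\,\E\sum_i\tilde\sigma_i\tilde Z_i\ \ge\ \frac{\sqrt{rN}}{24}.
\]
By Fact~\ref{fact:fourier}, $\Lambda=\Omega(rN)=\Omega(\min\{n/\eps^2,n^2\})$.
\end{proof}

For the last part, we place in series many copies of the coding argument that Alon, Matias and
Szegedy~\cite{AMS99} used for counting distinct elements.

\begin{proof}[Proof of Theorem~\ref{thm:apx}(c)]
Set $w=\lfloor\sqrt F/4\rfloor$ and $r=\lfloor(n-1)/(2w+1)\rfloor$. Take vertices
$z_0=s,z_1,\dots,z_r=t$. Block $i\in[r]$ has $w$ left vertices and $w$ right vertices. Alice holds
edges of capacity $w$ from $z_{i-1}$ to each left vertex and from each right vertex to $z_i$. If
block $i$ has $k_i$ distinct unit edges from left to right, then $\nu=\min_ik_i\le F$.

Let $p=\lceil2/\gamma\rceil$ and $l=\lfloor w^2/p\rfloor$, and choose $F_\gamma$ so that $l\ge1$.
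By Hoeffding's inequality, a uniform word in $[p]^l$ agrees with a fixed word in at least
$\gamma l$ positions with probability at most $\exp(-\gamma^2l/2)$. Choosing words greedily
therefore gives a code of size $K\ge\exp(\gamma^2l/2)>1$ in which distinct words agree in fewer
than $\gamma l$ positions. Identify $[l]\times[p]$ with a subset of the $w^2$ left-right pairs, so
that each word becomes a set of $l$ edges.

Each party places one codeword in each block. If their words coincide in some block, then $\nu=l$.
Otherwise $\nu>(2-\gamma)l$. The protocol therefore decides whether the words differ in every
block. The matrix of this function is the $r$-th Kronecker power of the $K\times K$ matrix with
zeros on the diagonal and ones elsewhere, so it has rank $K^r$. The communication is at least
$r\log_2K=\Omega_\gamma(rw^2)=\Omega_\gamma(n\sqrt F)$.
\end{proof}

\end{document}
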